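# Conditional Bayes Error of the Graph Encoder Embedding and the Threshold of Two Principal Communities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The principal graph encoder embedding discards the dimensions of redundant communities. This is known to preserve the Bayes error when the latent positions of the labelled vertices are integrated out. A classifier, however, is trained and tested on one graph, where these positions are the same for every row. In this paper we study the Bayes error conditional on them. We show that one redundant dimension can lower the error from chance level to nearly zero. When the principal connectivities have a density, we compute the limiting error and characterize when discarding preserves the conditional density of the label. We then ask whether the conditional Bayes error can be learned. For every kernel with values in $(0,1)$ and every latent distribution with at most two principal communities, a two-scale histogram rule attains it in nearly linear time. With three or more, every rule is close to guessing among the principal classes, at infinitely many graph sizes, on some fixed model whose conditional Bayes error at those sizes is nearly zero.

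## I. Introduction

Vertex classification is usually carried out by embedding a graph in Euclidean space and training a classifier on the embedded vertices. For spectral embedding, this practice is supported by universal consistency theorems [1], [2], which extend Stone's theorem [3] to latent position graphs.

The one-hot graph encoder embedding [4] is a much faster alternative. Given $K$ labelled communities, it represents a vertex by the fraction of each community to which it is adjacent. Shen et al. [5] call a community *redundant* if the expected fraction does not depend on the latent position of the vertex, and *principal* otherwise. They prove that the adjacency row, its encoder embedding and its principal dimensions all give the same conditional density for the label. They expect this to carry over to large sample graphs.

That theorem, like the central limit theorem and the optimality of discriminant analysis in [6], averages over the latent positions of the labelled vertices. In a sample graph these positions are drawn once. They displace each row by order $n^{-1/2}$, which is also the order of the edge noise. The displacement is the same function of latent position for training and test vertices, so it can be learned. This raises two questions: what is the Bayes error of the embedding in the graph actually observed, and can a classifier attain it?

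This paper answers both. A redundant dimension turns out to be a noisy Gaussian projection of the connection probabilities of the vertex, and it can determine the label almost perfectly. A universally consistent classifier exists if and only if there are at most two principal communities, however many redundant ones there are. In particular, one always exists for binary classification.

The closest earlier observation we know is due to Davison and Ward [7]. For block models observed through aggregated counts, they show that a realized design can separate blocks whose limiting profiles coincide, and they give conditions for spectral recovery. The refined encoder embedding [8] exploits hidden sub-communities by relabelling the graph and embedding it again. Our results concern the optimal error of the original embedding under an arbitrary kernel and latent distribution. All proofs are in the appendix.

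## II. The Main Method

This section presents the classifier, followed by remarks on its design and cost.

### A. Two-Scale Encoder Classifier

- **Input**: An adjacency matrix $\mathbf A\in\{0,1\}^{n\times n}$, labels $\mathbf Y\in\{1,\dots,K\}^n$, and the encoder embedding $Z\in[0,1]^K$ of a new vertex.
- **Step 1 (Embedding)**: Let $m=n-\lceil\sqrt n\rceil$ and hold out the labels of the vertices $i>m$. For every $i\le n$, let $\mathbf Z(i,k)$ be the average of $\mathbf A(i,j)$ over $j\le m$ with $\mathbf Y(j)=k$.
- **Step 2 (Principal Communities)**: Let $\hat D$ contain those $k$ for which $\mathbf Z(1,k),\dots,\mathbf Z(m,k)$ have sample variance above $n^{-1/2}$.
- **Step 3 (Grids)**: Draw $\omega$ uniformly from $[0,1)^K$. A grid with sides $(b_k)$ assigns $z$ to the cell $(\lfloor z_k/b_k+\omega_k\rfloor)_{k\le K}$. For each $\kappa=2,\dots,\lceil\log n\rceil$, form two grids. The fine grid $\mathcal P_\kappa$ has all sides $1/(\kappa\sqrt n)$. The coarse grid $\mathcal Q_\kappa$ has side $1/\log n$ for $k\in\hat D$ and side $1/(\kappa\sqrt n)$ otherwise.
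- **Step 4 (Local Frequencies)**: Call a fine cell *heavy* if it contains at least $\kappa^6$ of the first $m$ rows. If the fine cell of $z$ is heavy, let $\hat p_\kappa(z)$ be the vector of label frequencies of these rows. Otherwise use those of the first $m$ rows that lie in the coarse cell of $z$, or the uniform vector if there are none.
- **Step 5 (Validation)**: With $e_y$ the $y$th unit vector, choose $\hat\kappa$ to minimize
$$\sum_{i>m}\|e_{\mathbf Y(i)}-\hat p_\kappa(\mathbf Z(i,:))\|^2 .$$
- **Output**: The estimate $\hat p=\hat p_{\hat\kappa}(Z)$ and the label $\hat Y=\arg\max_y\hat p(y)$.

### B. On the Two Scales

Redundant dimensions are always examined at the scale $n^{-1/2}$ on which they vary. Principal dimensions are examined at that scale only where the rows are dense enough to allow it. With at most two principal communities, the proof shows that nothing is lost elsewhere. The exponent $6$ is chosen for the proof and has not been tuned.

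### C. On Normalization

Like the population theory in [5], we use the unnormalized embedding. The normalized row is a function of $Z$, so our lower bounds also apply to it.

### D. Computational Complexity

For a graph with $s$ edges, Step 1 takes $O(nK+s)$ time [4]. Hashing the occupied cells takes expected time $O(nK)$ per grid. The total is $O(nK\log n+s)$.

## III. Conditional Definition and Supporting Theory

We first define the model and the conditional Bayes error. We then compare this error with the population error, and finally determine when it can be learned.

### A. The Random Graph Model

Let $(X_i,Y_i)$, $i=0,\dots,n$, be i.i.d. in $\mathbb R^p\times\{1,\dots,K\}$. Class $k$ has prior $\pi_k>0$ and latent distribution $\mu_k$. Given these variables, the edges are independent with
$$\mathbf A(i,j)=\mathbf A(j,i)\sim\text{Bernoulli}(\delta(X_i,X_j)),\qquad i<j,$$
where $\delta$ is symmetric and measurable, with $0<\delta<1$. There are no self-loops. Given the labels of the other vertices, each row has the random Bernoulli graph distribution of [5]. All limits are taken with the model fixed.

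Vertex $0$ is the test vertex, and $(X,Y)=(X_0,Y_0)$. Write $A$ for its adjacency row and $\mathbf Y=(Y_1,\dots,Y_n)$ for the training labels. With $n_k$ training vertices in class $k$, its embedding is
$$Z_k=\frac1{n_k}\sum_{j\ge1:\,Y_j=k}\mathbf A(0,j).$$
An empty average is taken to be $0$. Define
$$\tau_k(x)=\int\delta(x,u)\,\mu_k(du),\qquad \phi_k(x)=\delta(x,\cdot)-\tau_k(x)\in L^2(\mu_k),$$
$$\sigma_k^2(x)=\int\delta(x,u)(1-\delta(x,u))\,\mu_k(du)=\tau_k(x)(1-\tau_k(x))-\|\phi_k(x)\|^2>0 .$$

The set of principal communities is $D=\{k:\operatorname{Var}\tau_k(X)>0\}$, and its complement is $R$. For $k\in R$, $\tau_k(X)$ is almost surely a constant $c_k$. A superscript $D$ or $R$ restricts a vector to those dimensions. Set
$$d=|D|,\qquad T=(\tau_k(X))_{k\in D},\qquad \Phi=(\phi_k(X))_{k\in R}.$$
We call $T$ the vector of principal connectivities. If $d=0$, we regard it as having a density.

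### B. Defining the Conditional Bayes Error

Let $L^*(Y,V)$ denote the Bayes error for predicting $Y$ from $V$. Theorem 1 of [5] states that, given $\mathbf Y$, the conditional laws of $Y$ given $A$, $Z$ and $Z^D$ agree. Their common Bayes error is the population error
$$L_n^{\rm pop}=L^*(Y,(A,\mathbf Y))=L^*(Y,(Z,\mathbf Y))=L^*(Y,(Z^D,\mathbf Y)).$$

**Definition 1.** Let $\mathcal U=(X_j,Y_j)_{j=1}^n$. The *conditional Bayes error* and the *conditional posterior* of the embedding are
$$L_n(Z)=L^*(Y,(Z,\mathcal U)),\qquad p_n=\mathbb E(e_Y\mid Z,\mathcal U).$$
Define $L_n(Z^D)$ and $p_n^D$ in the same way from $Z^D$.

Thus $L_n(Z)$ is the expected error of the best decision boundary for the observed training vertices, and
$$L_n(Z)\le L_n(Z^D)\le L_n^{\rm pop}.$$

**Definition 2.** An *encoder rule* predicts $Y$ from $Z$, the graph and labels of vertices $1,\dots,n$, and independent randomness. It is *consistent* for a model if its error probability minus $L_n(Z)$ tends to $0$.

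Given $\mathcal U$, the pair $(Y,Z)$ is independent of the training edges. Hence no encoder rule has error below $L_n(Z)$, and no rule that sees the test vertex only through $Z^D$ has error below $L_n(Z^D)$.

### C. Information in One Dimension

The first result measures exactly what is removed by averaging over the latent positions.

**Theorem 1.** *Fix $X=x$ and $\mathbf Y$. Let $P_k$ be the law of $n_kZ_k$ given $\mathcal U$, and let $Q_k=\mathrm{Binomial}(n_k,\tau_k(x))$ be its population law. Then*
$$\mathbb E\,\chi^2(P_k\|Q_k)=\sum_{r=1}^{n_k}\eta_k(x)^r,\qquad \eta_k(x)=\frac{\|\phi_k(x)\|^2}{\tau_k(x)(1-\tau_k(x))}\in[0,1).$$
*Consequently, for every $n$,*
$$0\le L_n^{\rm pop}-L_n(Z)\le\Big(\frac12\sum_{k=1}^K\mathbb E\log\frac1{1-\eta_k(X)}\Big)^{1/2}.$$

The divergence is $\eta_k$ for a community of one vertex, and it increases to $\eta_k/(1-\eta_k)$ as the community grows. It therefore does not disappear in large graphs. The proof uses the Krawtchouk expansion [9]. Related size-free $\chi^2$ bounds hold for permutation mixtures [10].

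The theorem also identifies two cases where the population theory is accurate. If the labels are the blocks of a stochastic block model, then $\eta_k=0$. If $\delta\le\rho$, then $\eta_k\le\rho$, so the gap is small when $K\rho$ is small.

### D. When the Conditional Density Is Preserved

For $k\in R$, fix an orthonormal basis $(\psi_{kj})_j$ of $L^2(\mu_k)$. Let $G=(g_{kj})$ and $\xi=(\xi_k)_{k\le K}$ consist of standard normal variables, independent of each other and of the graph model. Put
$$g_k(h)=\sum_jg_{kj}\langle h,\psi_{kj}\rangle,\qquad \zeta_k=g_k(\phi_k(X))+\sigma_k(X)\xi_k\quad(k\in R).$$

**Theorem 2.** *Suppose that $T$ has a density on $\mathbb R^d$. Then*
$$\lim L_n^{\rm pop}=\lim L_n(Z^D)=L^*(Y,T),\qquad \lim L_n(Z)=L^*(Y,(T,\zeta,G)).$$
*Moreover, $\mathbb E\|p_n-p_n^D\|^2$ converges, and its limit is $0$ if and only if $Y$ and $\Phi$ are conditionally independent given $T$.*

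Given $X$ alone, $\zeta_k$ is $N(0,c_k(1-c_k))$, which is why community $k$ appears to be noise. Given $G$ as well, it is a noisy linear measurement of $\phi_k(X)$. Discarding the redundant dimensions preserves the posterior only when the entire profile of connection probabilities into those communities adds nothing to $T$.

### E. The Threshold of Two Principal Communities

Let $S\subset\mathbb R^d$ be a Lebesgue-null Borel set carrying the singular part of the law of $T$. Take $S=\emptyset$ if $T$ has a density.

**Definition 3.** The singular part is *thin* if, for every $\epsilon>0$, there is a compact $F\subset S$ with $\mathbb P(T\in S\setminus F)\le\epsilon$ that can be covered by $o(h^{-2})$ cubes of side $h$ as $h\to0$.

For any $d$, this holds if $T$ has a density or takes countably many values. It also holds if $T$ lies on finitely many line segments, as in the degree-corrected block model.

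**Theorem 3.** *If $d\le2$, the singular part is always thin. Whenever it is thin, the two-scale classifier satisfies*
$$\mathbb E\|\hat p-p_n\|^2\to0,\qquad \mathbb P(\hat Y\ne Y)-L_n(Z)\to0 .$$

**Theorem 4.** *Let $3\le d\le K$ and $\epsilon>0$. There is a finite-rank kernel $\delta$ with the following property. For every encoder rule, there is a distribution of $(X,Y)$ with exactly $d$ principal communities such that, for infinitely many $n$,*
$$L_n(Z)\le\epsilon\qquad\text{and}\qquad\mathbb P(\text{the rule errs})\ge1-\frac1d-\epsilon .$$
*This remains true if the rule is given $\delta$ and $\mathcal U$.*

Hence a rule that is consistent for all models with $d$ principal communities exists if and only if $d\le2$.

Intuitively, the embedding occupies up to order $n^{d/2}$ cells of side $n^{-1/2}$, and there are $n$ training rows. At $d=2$ this count is inconclusive, and the Lebesgue decomposition decides the matter. The singular part occupies $o(n)$ cells, so its fine structure can be learned. The absolutely continuous part is almost unchanged by small shifts, so it has no fine structure to learn in the principal dimensions. A similar distinction governs estimation under small Gaussian noise [11].

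## IV. Examples

Both examples are computed analytically.

### A. Two Redundant Communities

Let $X$ be uniform on $\{\pm1\}^2$. A point $x$ is in class $1$ if $x_1=x_2$, and in class $2$ otherwise. For $0<\beta<1$, let $\delta(x,u)=(1-\beta x_1u_1)/2$ if both points are in class $2$, and $(1+\beta x_1u_1)/2$ otherwise. This is a four-block model with its blocks merged in pairs.

For $u$ in class $k$ we have $\delta(x,u)=(1+\beta x_ku_1)/2$. Thus $\tau_1=\tau_2=1/2$, both communities are redundant, and $L_n^{\rm pop}=1/2$ for all $n$. On the other hand, given $X=x$,
$$2\zeta_k=\beta x_kg_k+\sqrt{1-\beta^2}\,\xi_k,$$
where $g_1,g_2$ are independent standard normal variables determined by $G$.

The two signs $x_1,x_2$ are independent under the posterior. Each is optimally estimated by $\operatorname{sign}(g_k\zeta_k)$, with error $\arccos(\beta)/\pi$, and the label is estimated from the product. Theorem 2 gives
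$$\lim L_n(Z)=\frac12-\frac2{\pi^2}\arcsin^2\beta .$$
This is about $0.246$ at $\beta=0.9$ and tends to $0$ as $\beta\to1$. By Theorem 3, the two-scale classifier attains it.

### B. One Redundant Dimension Can Determine the Label

Let $X=(y,s,t)$ have independent components. The label $Y=y$ is uniform, $s$ is uniform on $\{\pm1\}^K$, and $t\in[-1,1]^K$ has mean zero. For $0<a\le1/2$, define
$$\delta_a(x,x')=\frac12+\frac{1-a}2\,s_{y'}s'_y+\frac a8\,(t_{y'}+t'_y).\tag{1}$$
Then $a/8\le\delta_a(1-\delta_a)\le3a/4$, and $\tau_k(x)=1/2+at_k/8$.

Take $d<K$ and let $t$ be uniform on $[-1,1]^d\times\{0\}^{K-d}$. Then $T$ has a density and is independent of $Y$. By Theorem 2, no classifier on the principal dimensions has limiting error below $1-1/K$.

Since $\tau_K=1/2$ is known, Lemma 2 in the appendix gives $\lim L_n(Z)\le\epsilon_K(a)$, where $\epsilon_K(a)\to0$ as $a\to0$. Theorem 3 shows that this error is attained. With $d=K-1$, discarding a single redundant dimension turns an almost perfect classifier into a random guess.

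## V. Conclusion

This paper studied the Bayes error of the graph encoder embedding conditional on the training vertices. Redundant communities can carry nearly all of the label information, and the resulting error is universally attainable exactly when there are at most two principal communities.

Several directions remain. Apart from Theorem 1, the results concern dense graphs with fixed $K$ and give no rates. Kernels taking the values $0$ and $1$ are excluded, because edge noise then need not smooth the embedding. Finally, the distributions in Theorem 4 are fractal, and it would be useful to know which smooth families of singular distributions admit a consistent rule when $d\ge3$.

## References

[1] D. L. Sussman, M. Tang, and C. E. Priebe, "Universally consistent latent position estimation and vertex classification for random dot product graphs," arXiv:1207.6745.

[2] M. Tang, D. L. Sussman, and C. E. Priebe, "Universally consistent vertex classification for latent positions graphs," *Ann. Statist.*, vol. 41, 2013.

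[3] C. J. Stone, "Consistent nonparametric regression," *Ann. Statist.*, vol. 5, 1977.

[4] C. Shen, Q. Wang, and C. E. Priebe, "One-hot graph encoder embedding," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 45, 2023.

[5] C. Shen, Y. Dong, C. E. Priebe, J. Larson, H. Trinh, and Y. Park, "Principal graph encoder embedding and principal community detection," arXiv:2501.14939.

[6] C. Shen, "Encoder embedding for general graph and node classification," arXiv:2405.15473.

[7] A. Davison and O. G. Ward, "Community detection from aggregated relational data: Identifiability and spectral recovery," arXiv:2610.03937.

[8] C. Shen, J. Larson, H. Trinh, and C. E. Priebe, "Refined graph encoder embedding via self-training and latent community recovery," arXiv:2405.12797.

[9] B. Roos, "Binomial approximation to the Poisson binomial distribution: The Krawtchouk expansion," *Theory Probab. Appl.*, vol. 45, 2000.

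[10] Y. Han and J. Niles-Weed, "Approximate independence of permutation mixtures," arXiv:2408.09341.

[11] Y. Wu and S. Verdú, "MMSE dimension," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[12] L. H. Y. Chen, L. Goldstein, and Q.-M. Shao, *Normal Approximation by Stein's Method*. Springer, 2011.

[13] L. Devroye, L. Györfi, and G. Lugosi, *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

## APPENDIX

The proofs use the following notation.

- $d_{TV}$ is the total variation distance between laws. The norm $\|\cdot\|_1$ of a vector-valued function sums over coordinates and integrates.
- In asymptotic arguments we discard the exponentially unlikely event that a class has less than half its expected size in one of the index sets used.
- $\bar Z_k=Z_k+u_k/n_k$, where the $u_k$ are independent and uniform on $(-1/2,1/2)$. Given the labels, $\bar Z$ is equivalent to $(Z,u)$. Replacing $Z$ by $\bar Z$ therefore changes no posterior.
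- $G_{n,k}(x)=n_k^{-1/2}\sum_{j\ge1:\,Y_j=k}(\delta(x,X_j)-\tau_k(x))$.

We also use four standard facts.

**(F1)** For nonnegative vectors $a\ne0$ and $b$,
$$\|a\|_1\,\Big\|\frac a{\|a\|_1}-\frac b{\|b\|_1}\Big\|_1\le2\|a-b\|_1 .$$
If $b=0$, any probability vector may replace $b/\|b\|_1$.

**(F2)** $d_{TV}(N(a,s^2),N(a',s'^2))\le(|a-a'|+|s-s'|)/s$.

**(F3)** Averaging a normal density $\gamma$ of variance $s^2$ over a partition into intervals of length $b$ changes it in $L^1$ by at most $b\|\gamma'\|_1\le b/s$. For product densities these bounds add.

**(F4)** A sum of independent Bernoulli variables with variance $s^2$ is within total variation $C/s$ of the normal variable with the same mean and variance, rounded to the nearest integer [12, Theorem 7.1]. Here $C$ is absolute. By (F3), the sum plus an independent uniform variable on $(-1/2,1/2)$ is within $(C+1)/s$ of the unrounded normal.

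### Proof of Theorem 1

(i) *The identity.* Write $c=\tau_k(x)$. For $j$ in class $k$, set
$$\alpha_j=\frac{\delta(x,X_j)-c}{\sqrt{c(1-c)}},\qquad v_j=\frac{\mathbf A(0,j)-c}{\sqrt{c(1-c)}}.$$
Relative to i.i.d. Bernoulli$(c)$ edges, the conditional law of the edges has likelihood ratio $\prod_j(1+\alpha_jv_j)$.

The ratio $dP_k/dQ_k$ is its conditional expectation given the edge count, which is its average over permutations of the edges. With $\mathsf e_r$ the elementary symmetric polynomial of degree $r$,
$$\frac{dP_k}{dQ_k}=\sum_{r=0}^{n_k}\binom{n_k}r^{-1}\mathsf e_r(\alpha)\,\mathsf e_r(v).$$
Under the reference law, the $\mathsf e_r(v)$ are orthogonal with squared norms $\binom{n_k}r$. Hence
$$\chi^2(P_k\|Q_k)=\sum_{r=1}^{n_k}\binom{n_k}r^{-1}\mathsf e_r(\alpha)^2 .$$
The $\alpha_j$ are i.i.d. with mean $0$ and variance $\eta_k(x)$. Thus $\mathbb E\,\mathsf e_r(\alpha)^2=\binom{n_k}r\eta_k(x)^r$, which proves the identity.

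(ii) *The bound.* Define a second law for $(X,Y,\mathcal U,Z)$ by drawing the counts independently from the $Q_k$, given $(X,Y,\mathcal U)$. This leaves the law of $(Y,Z,\mathbf Y)$ unchanged and makes $\mathcal U$ independent of $(Y,Z)$ given $\mathbf Y$. Its conditional Bayes error is therefore $L_n^{\rm pop}$.

By Jensen's inequality, the Kullback–Leibler divergence of the true law from the second law is at most
$$\sum_k\mathbb E\log(1+\chi^2(P_k\|Q_k))\le\sum_k\mathbb E\log\frac1{1-\eta_k(X)}.$$
Bayes errors differ by at most the total variation distance, so Pinsker's inequality completes the proof. ∎

### A Gaussian Approximation

**Lemma 1.** *For every $\epsilon>0$ there is a measurable $J=J(X)$, taking finitely many values in the latent space, with the following properties. Put*
$$\tilde Z_k=\tau_k(X)+n_k^{-1/2}\big(G_{n,k}(J)+\sigma_k(J)\xi_k\big),\qquad \tilde\zeta_k=g_k(\phi_k(J))+\sigma_k(J)\xi_k .$$

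*(a) We have*
$$\limsup_n d_{TV}\big((X,Y,\mathcal U,\bar Z),(X,Y,\mathcal U,\tilde Z)\big)\le\epsilon,\qquad d_{TV}\big((X,Y,G,\zeta),(X,Y,G,\tilde\zeta)\big)\le\epsilon .$$

*(b) Let $\nu_{jy}$ be the density of $\mathbb P(T\in\cdot\,,T\notin S,J=j,Y=y)$. Given $\mathcal U$, let $\gamma_j$ be the density of $\tilde Z^R$ when $J=j$, and let $f^{\rm ac}_y$ be the density of $\mathbb P(\bar Z\in\cdot\,,T\notin S,Y=y\mid\mathcal U)$. Then*
$$\limsup_n\mathbb E\sum_y\Big\|f_y^{\rm ac}-\sum_j\nu_{jy}\otimes\gamma_j\Big\|_1\le2\epsilon .$$

*Proof.* (a) Given $(X,Y,\mathcal U)$, the counts $n_kZ_k$ are independent sums of independent Bernoulli variables. Their means are $n_k\tau_k(X)+\sqrt{n_k}\,G_{n,k}(X)$. Their variances divided by $n_k$ converge almost surely to $\sigma_k^2(X)>0$. By (F4), (F2) and bounded convergence, the first distance tends to $0$ if $J$ is replaced by $X$.

Next, $\mathbb E(|G_{n,k}(X)-G_{n,k}(J)|^2\mid X,\mathbf Y)=\|\phi_k(X)-\phi_k(J)\|^2$, and the same identity holds for $g_k(\phi_k(\cdot))$. By (F2), the cost of passing from $X$ to $J$ in either distance is at most
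$$\mathbb E\min\Big\{1,\ \sum_k\frac{\|\phi_k(X)-\phi_k(J)\|+|\sigma_k(X)-\sigma_k(J)|}{\sigma_k(X)}\Big\}.$$
The map $x\mapsto(\phi_k(x),\sigma_k(x))_k$ has separable range. Choose $x_1,x_2,\dots$ with dense images, and let $J$ be the first of $x_1,\dots,x_l$ whose image is nearest to that of $X$. The display tends to $0$ as $l\to\infty$.

(b) For $\tilde Z$, the corresponding density is $\sum_j(\nu_{jy}*\gamma'_j)\otimes\gamma_j$. Here $\gamma_j'$ is the conditional law of
$$\Delta_j=\big(n_k^{-1/2}(G_{n,k}(j)+\sigma_k(j)\xi_k)\big)_{k\in D}=O_P(n^{-1/2}).$$
Translation is continuous in $L^1$, so
$$\mathbb E\|\nu_{jy}*\gamma'_j-\nu_{jy}\|_1\le\mathbb E\|\nu_{jy}(\cdot-\Delta_j)-\nu_{jy}\|_1\to0 .$$
Combine this with (a). ∎

### Proof of Theorem 2

(i) *The population error.* The law of $(Z,\mathbf Y)$ given $(X,Y)$ depends only on $T$, so $L_n^{\rm pop}\ge L^*(Y,T)$. For the reverse inequality, approximate the Bayes rule for $T$, in $L^1$ of the law of $T$, by a continuous randomized rule. Apply that rule to $Z^D$, which tends to $T$ in probability.

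(ii) *The conditional errors.* Let $\mathcal R(V)$ be the optimal risk given $V$, under either the zero-one loss or the loss $\|e_Y-q\|^2$ for probability vectors $q$. Changing the law of $(Y,V)$ changes $\mathcal R$ by at most twice the total variation distance. Since $S=\emptyset$, Lemma 1(b) gives
$$\limsup_n|\mathcal R(Z,\mathcal U)-\mathcal R(T,\tilde Z^R,\mathcal U)|\le2\epsilon .$$

For a fixed array $\Gamma=(\Gamma_k(j))_{k\in R,\,j}$, let
$$\Psi(\Gamma)=\mathcal R\big(T,(\Gamma_k(J)+\sigma_k(J)\xi_k)_{k\in R}\big).$$
This function is bounded, and it is continuous by (F2). With $\Gamma_n=(G_{n,k}(j))$, we have $\mathcal R(T,\tilde Z^R,\mathcal U)=\mathbb E\Psi(\Gamma_n)$.

By the central limit theorem, $\Gamma_n$ converges in law to $(g_k(\phi_k(j)))$. Hence $\mathbb E\Psi(\Gamma_n)\to\mathcal R(T,\tilde\zeta,G)$, which is within $2\epsilon$ of $\mathcal R(T,\zeta,G)$. Since $\epsilon$ is arbitrary, $\mathcal R(Z,\mathcal U)\to\mathcal R(T,\zeta,G)$. Omitting the redundant dimensions gives $\mathcal R(Z^D,\mathcal U)\to\mathcal R(T)$.

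For the squared loss, subtracting the two limits yields
$$\mathbb E\|p_n-p_n^D\|^2\to\mathbb E\|\mathbb E(e_Y\mid T,\zeta,G)-\mathbb E(e_Y\mid T)\|^2.\tag{2}$$

(iii) *The characterization.* For $k\in R$ we have $\sigma_k^2(X)=c_k(1-c_k)-\|\phi_k(X)\|^2$. So the law of $(\zeta,G)$ given $(X,Y)$ depends only on $\Phi$. If $Y$ and $\Phi$ are independent given $T$, the limit in (2) is therefore $0$.

Conversely, suppose the limit is $0$. Fix $y$ and a Borel set $B$, and put
$$w=1(T\in B)\big(1(Y=y)-\mathbb P(Y=y\mid T)\big).$$
Then $w$ is orthogonal to every bounded function of $(\zeta,G)$.

For $h\in\bigoplus_{k\in R}L^2(\mu_k)$, let $W_h=\sum_{k\in R}(\zeta_k-g_k(h_k))$. Given $(X,Y)$, this variable is centered normal with variance
$$\sum_{k\in R}c_k(1-c_k)+\|h\|^2-2\langle\Phi,h\rangle .$$
Thus $\mathbb E(w\cos W_h)=0$ gives $\mathbb E(we^{\langle\Phi,h\rangle})=0$ for all $h$. As $\Phi$ is bounded, analytic continuation gives $\mathbb E(we^{i\langle\Phi,h\rangle})=0$.

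The signed measure $\mathbb E(w1(\Phi\in\cdot))$ on a separable Hilbert space thus has zero Fourier transform, and so it vanishes. Since $y$ and $B$ are arbitrary, $Y$ and $\Phi$ are independent given $T$. ∎

### Proof of Theorem 3

The proof has five parts:

- (i) establish thinness for $d\le2$, and recovery of $D$;
- (ii) approximate $p_n$ by posteriors on grid cells;
- (iii) estimate cell probabilities from the dependent rows;
- (iv) combine these bounds for fixed $\kappa$;
- (v) analyze the validation step.

(i) By inner regularity, there is a compact $F\subset S$ with $\mathbb P(T\in S\setminus F)\le\epsilon$. Since $F$ is compact and null, the volume of its $h$-neighborhood tends to $0$. Hence $o(h^{-d})$ cubes of side $h$ cover it, which gives thinness for $d\le2$.

For $i\le m$ we have $\mathbb E(\mathbf Z(i,k)-\tau_k(X_i))^2=O(1/n)$. So the sample standard deviation of column $k$ is within $O_P(n^{-1/2})$ of that of $(\tau_k(X_i))_{i\le m}$. The latter is $0$ for $k\in R$ and has a positive limit for $k\in D$. Thus $\mathbb P(\hat D=D)\to1$, and in (ii)–(iv) we may define the grids using $D$.

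(ii) Let $f_y$ be the density of $\mathbb P(\bar Z\in\cdot\,,Y=y\mid\mathcal U)$, and let $f=(f_y)_y$. For a grid $\mathcal P$, let $\Pi_{\mathcal P}$ average a function over each cell. This operator is an $L^1$ contraction. Let $p^{\mathcal P}$ be the posterior given $\mathcal U$, $\omega$ and the cell of $\bar Z$. We claim that
$$\lim_{\kappa\to\infty}\limsup_n\Big(\mathbb E\|p_n-p^{\mathcal P_\kappa}\|_1+\mathbb E\big[1(T\notin S)\|p_n-p^{\mathcal Q_\kappa}\|_1\big]\Big)=0.\tag{3}$$

Take $J$ from Lemma 1 and put $\sigma_*=\min_{j,k}\sigma_k(j)>0$. Given $(X,Y,\mathcal U)$, the coordinates of $\tilde Z$ are independent normals with standard deviations at least $\sigma_*/\sqrt n$. By (F1), Lemma 1(a) and (F3),
$$\mathbb E\|p_n-p^{\mathcal P_\kappa}\|_1\le2\,\mathbb E\|f-\Pi_{\mathcal P_\kappa}f\|_1\le8\epsilon+\frac{2K}{\kappa\sigma_*}+o(1).$$

The averages of $\nu_{jy}$ over cubes of side $1/\log n$ converge to $\nu_{jy}$ in $L^1$, uniformly in the shift. Lemma 1(b) and (F3) therefore give
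$$\mathbb E\|f^{\rm ac}-\Pi_{\mathcal Q_\kappa}f^{\rm ac}\|_1\le4\epsilon+\frac K{\kappa\sigma_*}+o(1).$$

Take $F$ as in (i). Let $B$ be the union of the coarse cells whose projections on the principal dimensions come within $1/\log n$ of $F$. Since $F$ is closed and $\bar Z^D-T=O_P(n^{-1/2})$, the events $\{\bar Z\in B\}$ and $\{T\in F\}$ differ with probability $o(1)$. Applying (F1) outside $B$,
$$\mathbb E\big[1(T\notin S)\|p_n-p^{\mathcal Q_\kappa}\|_1\big]\le2\,\mathbb E\|f^{\rm ac}-\Pi_{\mathcal Q_\kappa}f^{\rm ac}\|_1+4\,\mathbb P(T\in S,\bar Z\notin B)+o(1).$$
The last probability is at most $\epsilon+o(1)$. Letting $n\to\infty$, then $\kappa\to\infty$, and then $\epsilon\to0$ proves (3).

(iii) Fix $\kappa$ and either grid. For a cell $c$, define vectors $M(c)$ and $\hat M(c)$ by
$$M(c)_y=\mathbb P(\bar Z\in c,Y=y\mid\mathcal U,\omega),\qquad \hat M(c)_y=\frac1m\sum_{i=1}^m1(\mathbf Z(i,:)\in c,\,Y_i=y).$$
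Let $\mathcal F$ be a possibly data-dependent family of at most $\beta_nm$ cells, where $\beta_n\to\beta$ is deterministic. We claim that, for every integer $N\ge2$,
$$\limsup_n\mathbb E\sum_{c\in\mathcal F}\|\hat M(c)-M(c)\|_1\le\frac{C_\pi\kappa}{\sqrt N}+\sqrt{K\beta N},\tag{4}$$
where $C_\pi$ depends only on the priors. In particular, the left side is $0$ when $\beta=0$.

Write $Z_i[I]$ for the embedding of vertex $i$ computed from an index set $I$, and $n_k(I)$ for the class sizes in $I$. Suppose $I'\subset I''$ and $i\notin I''$. Given $X_i$ and the labels, the edges from $i$ into one class are i.i.d. Hence, given the labels,
$$\mathbb E(Z_i[I']_k-Z_i[I'']_k)^2\le\frac14\Big(\frac1{n_k(I')}-\frac1{n_k(I'')}\Big).\tag{5}$$
Adding $i$ itself to $I''$, or passing from $Z$ to $\bar Z$, changes a row by $O(1/n)$. Also, because the grid shift is uniform,
$$\mathbb P_\omega(z\text{ and }z'\text{ lie in different cells})\le\kappa\sqrt n\,\|z-z'\|_1.\tag{6}$$

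Split $I=\{1,\dots,m\}$ into $N$ blocks $I_l$ of nearly equal size. Define $\hat M_l$ as the empirical cell frequencies of the pairs $(Z_i[I\setminus I_l],Y_i)$, $i\in I_l$. Define $M_l$ like $M$, with $Z_0[I\setminus I_l]$ in place of $\bar Z$.

Given $\omega$ and $(X_j,Y_j)_{j\in I\setminus I_l}$, these pairs are i.i.d. with cell probabilities $M_l$. So $\mathbb E\|\hat M_l-M_l\|_2^2\le1/|I_l|$. With $\lambda_l=|I_l|/m$, write
$$\hat M-M=\sum_l\lambda_l(\hat M_l-M_l)+\Big(\hat M-\sum_l\lambda_l\hat M_l\Big)+\sum_l\lambda_l(M_l-M).$$
The first term has expected $\ell_2$ norm at most $\sqrt{N/m}$. By Cauchy–Schwarz, its expected $\ell_1$ norm on $\mathcal F$ is at most $\sqrt{K\beta_nN}$.

Each of the other two terms has expected $\ell_1$ norm at most twice the largest probability that the replacement by $Z_i[I\setminus I_l]$ changes a cell, for $i\in I_l\cup\{0\}$. By (5) and (6), this probability is at most
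$$\frac\kappa2\sum_k\big(\pi_k(N-1)\big)^{-1/2}+o(1).$$
This proves (4).

(iv) Let $H$ be the event that the fine cell of $\bar Z$ is heavy. There are at most $m/\kappa^6$ heavy cells. Given $(\mathcal U,\omega)$, $\bar Z$ is independent of the training edges. Thus (F1) and (4) with $N=\kappa^4$ give
$$\limsup_n\mathbb E\big[1_H\|\hat p_\kappa(\bar Z)-p^{\mathcal P_\kappa}\|_1\big]\le\frac{2(C_\pi+\sqrt K)}\kappa.\tag{7}$$

The vector $\bar Z^R$ is within $O_P(n^{-1/2})$ of $(c_k)_{k\in R}$. Hence, for any $\epsilon>0$, a family of $O((\log n)^d)$ coarse cells determined by $\omega$ contains $\bar Z$ with probability at least $1-\epsilon$. Let $\hat q$ be the vector of label frequencies in the coarse cell of $\bar Z$, as in Step 4. By (F1) and (4) with $\beta=0$,
$$\mathbb E\|\hat q-p^{\mathcal Q_\kappa}\|_1\to0.\tag{8}$$

Now take $F$ from Definition 3. Let $\mathcal F$ consist of the fine cells within distance $C_0n^{-1/2}$ of $F\times\{(c_k)_{k\in R}\}$. By thinness, $|\mathcal F|=o(n)$ uniformly in $\omega$. For large $C_0$, the probability that $T\in S$ while $\bar Z$ lies outside these cells is at most $2\epsilon+o(1)$.

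The cells of $\mathcal F$ that are not heavy have total $M$-mass at most
$$\frac{\kappa^6|\mathcal F|}m+\sum_{c\in\mathcal F}\|\hat M(c)-M(c)\|_1 .$$
By (4), the expectation of this quantity tends to $0$. Therefore
$$\mathbb P(T\in S,\ H^c)\to0.\tag{9}$$

Use (3) and (7) on $H$, use (3) and (8) on $H^c\cap\{T\notin S\}$, and use (9) on the remaining event. This gives
$$\lim_{\kappa\to\infty}\limsup_n\mathbb E\|\hat p_\kappa(\bar Z)-p_n\|_1=0.\tag{10}$$

(v) Condition on $\omega$ and on the labels, latent positions and edges within $I$. The functions $\hat p_\kappa$ are then fixed. The validation pairs $(Z_i[I],Y_i)$, $i>m$, are i.i.d. copies of $(Z_0[I],Y)$.

The squared loss lies in $[0,2]$, so each validation average has standard deviation at most $(n-m)^{-1/2}$. For fixed $\kappa$ and large $n$,
$$\mathbb E\|e_Y-\hat p_{\hat\kappa}(Z_0[I])\|^2\le\mathbb E\|e_Y-\hat p_\kappa(Z_0[I])\|^2+\frac{2\lceil\log n\rceil}{\sqrt{n-m}}.$$
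By (5) and (6), the points $Z_0[I]$, $Z$ and $\bar Z$ share a cell in every grid, except with probability $O(n^{-1/4}\log^2n)$. We may therefore replace $Z_0[I]$ here, and $\bar Z$ in (10), by $Z$ at a cost of $o(1)$.

Any probability vector $q$ computed from $Z$, the training data and $\omega$ satisfies
$$\mathbb E\|e_Y-q\|^2=\mathbb E\|e_Y-p_n\|^2+\mathbb E\|q-p_n\|^2 .$$
It follows that
$$\limsup_n\mathbb E\|\hat p-p_n\|^2\le\limsup_n\mathbb E\|\hat p_\kappa(Z)-p_n\|^2$$
for every $\kappa$. The right side tends to $0$ as $\kappa\to\infty$, by (10). Finally, the excess error of $\hat Y$ over $L_n(Z)$ is at most $\mathbb E\|\hat p-p_n\|_1$. ∎

### Decoding from One Dimension

**Lemma 2.** *Consider model (1), with any mean-zero law for $t$. Suppose that, for some $k$ and along some sequence of $n$, a function $\hat\tau$ of $(Z,\mathcal U)$ satisfies $\hat\tau-\tau_k(X)=o_P(n^{-1/2})$. Then $\limsup L_n(Z)\le\epsilon_K(a)$ along that sequence. Here $\epsilon_K(a)$ depends only on $K$ and $a$, and tends to $0$ as $a\to0$.*

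*Proof.* Let $H_y=n_k^{-1/2}\sum_{j\ge1:\,Y_j=k}s_{j,y}$, which is a function of $\mathcal U$. For the test vertex $X=(Y,s,t)$,
$$2\sqrt{n_k}\,(Z_k-\tau_k(X))=(1-a)s_kH_Y+W,$$
where
$$W=n_k^{-1/2}\sum_{j\ge1:\,Y_j=k}\Big(\frac a4t_{j,Y}+2\big(\mathbf A(0,j)-\delta_a(X,X_j)\big)\Big).$$
We have $\mathbb EW^2\le a^2/16+3a\le4a$. Hence the statistic $2\sqrt{n_k}\,|Z_k-\hat\tau|$ is within $2a^{1/4}$ of $(1-a)|H_Y|$, except with probability $4\sqrt a+o(1)$.

Predict the $y$ for which $(1-a)|H_y|$ is nearest to this statistic. The vector $(H_y)_y$ converges in law to a standard normal vector $(g_y)_y$. The limiting error is therefore at most
$$\epsilon_K(a)=4\sqrt a+\mathbb P\Big((1-a)\min_{y\ne y'}\big||g_y|-|g_{y'}|\big|\le4a^{1/4}\Big),$$
which tends to $0$ with $a$. ∎

### Proof of Theorem 4

We randomize over distributions and apply Fatou's lemma, as in the classical lower bounds of [13, Chapter 7]. Parts (i)–(iii) treat $K=d$. They use kernel (1), which has finite rank, with $a$ chosen so that $\epsilon_d(a)<\epsilon/2$.

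(i) *The latent distribution.* Set $N_0=2$, and for $r\ge1$ set
$$N_r=N_{r-1}^{20},\qquad q_r=N_r^{2/5},\qquad b_r=N_r^{-9/20}.$$
Then $q_r$ is an integer, $q_rb_r=1/N_{r-1}$, and $1/N_r\le b_r/3$.

A word of length $r$ is a sequence $w_1\cdots w_r$ with $w_j\in\{0,\dots,q_j-1\}^d$. Give each such word an offset $\theta_{w_1\cdots w_r}\in[0,b_r/3]^d$. For a fixed array $\theta$ of offsets, define
$$t=\varsigma\Big(\tfrac12\mathbf 1+\sum_{r\ge1}\big(b_rw_r+\theta_{w_1\cdots w_r}\big)\Big),$$
where the sign $\varsigma$ and the letters $w_r$ are independent and uniform.

The $r$th summand lies in $[0,1/N_{r-1}-1/N_r]^d$. Hence $t\in[-1,1]^d$, and the sum of the terms after the $r$th lies in $[0,1/N_r]^d$. Each $t_k$ has mean zero and positive variance, so all $d$ communities are principal.

The sign and the first $r$ letters confine $t$ to a cube of side $1/N_r$. If two words first differ at position $j\le r$, their cubes are separated in some coordinate by at least
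$$b_j-b_j/3-1/N_j\ge b_r/3 .$$
Cubes with opposite signs are separated by at least $1$.

(ii) *The conditional Bayes error is small.* Fix $\theta$ and let $n=N_r$. Then
$$\frac8a\big(Z-\tfrac12\mathbf 1\big)=t+O_P(n^{-1/2}),\qquad n^{-1/2}=o(b_r).$$
With probability tending to one, the level-$r$ cube nearest to this point contains $t$. On that event its center determines $\tau_1(X)$ up to $O(1/n)$. Lemma 2 gives $\limsup_rL_{N_r}(Z)<\epsilon/2$ for every $\theta$.

(iii) *Every rule fails.* Now draw all offsets independently and uniformly, and again let $n=N_r$. Let $\theta_*$ be the offset attached to the first $r$ letters of the test vertex. Let $\mathcal G$ be generated by:

- the variables $y,s,\varsigma$ and all letters of every training vertex;
- the training edges and the randomness of the rule;
- the sign $\varsigma$ and all letters of the test vertex;
- all offsets other than $\theta_*$.

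Let $\Omega\in\mathcal G$ be the event that no training vertex has the same first $r$ letters as the test vertex. Since $d\ge3$,
$$\mathbb P(\Omega^c)\le n\,q_r^{-d}\le n^{-1/5}.$$

On $\Omega$, the training data do not involve $\theta_*$. So $\mathcal G$ determines $\mathcal U$, and given $\mathcal G$ the variables $\theta_*$, $Y$ and $s$ of the test vertex remain independent and uniform. Write $t=t_*+\varsigma\theta_*$, where $t_*$ is determined by $\mathcal G$.

Given $(\mathcal G,Y,s,\theta_*)$, the counts $n_kZ_k$ are independent Bernoulli sums with means
$$n_k\big(\tfrac12+\tfrac a8t_k\big)+\sqrt{n_k}\,G_{n,k}(X).$$
By (1), $G_{n,k}(X)$ depends only on $(\mathcal U,Y,s)$. The variances are $n_kv_k(t)$, where the function $v_k$ is determined by $(\mathcal U,Y,s)$ and satisfies
$$a/8\le v_k\le1/4,\qquad |v_k(t)-v_k(t_*)|\le b_r .$$
By (F4) and (F2), at a total variation cost of $o(1)$ we may replace $\bar Z$ by
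$$\tfrac12\mathbf 1+\tfrac a8t+\Delta,\qquad \Delta_k=n_k^{-1/2}\big(G_{n,k}(X)+\sqrt{v_k(t_*)}\,\xi_k\big)=O_P(n^{-1/2}).$$

On $\Omega$, given $(\mathcal G,Y,s,\xi)$, the vector $\Delta$ is fixed and $at/8$ is uniform on a cube of side $ab_r/24$. Removing $\Delta$ changes this conditional law by at most
$$\min\Big\{1,\frac{24\|\Delta\|_1}{ab_r}\Big\}=o_P(1)$$
in total variation.

Thus $(Y,\mathcal G,\bar Z)$ is within total variation $o(1)$ of $(Y,\mathcal G,\frac12\mathbf 1+\frac a8t)$. In the latter triple, $Y$ is uniform and independent of the other entries. On $\Omega$, the prediction is a function of $(\mathcal G,\bar Z)$, even if the rule is given $\mathcal U$. Writing $\operatorname{err}_n(\theta)$ for its error probability under $\theta$, we obtain
$$\liminf_r\mathbb E_\theta\operatorname{err}_{N_r}(\theta)\ge1-1/d .$$
The reverse Fatou lemma gives $\mathbb E_\theta\limsup_r\operatorname{err}_{N_r}(\theta)\ge1-1/d$. So some fixed $\theta$ has $\limsup_r\operatorname{err}_{N_r}(\theta)\ge1-1/d$. Together with (ii), this proves the theorem for $K=d$.

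(iv) *The case $K>d$.* Add $K-d$ classes with total prior $\epsilon/2$, and set $\delta=1/2$ whenever either argument belongs to one of them. These communities are redundant, and the first $d$ remain principal.

Given the training labels, the new dimensions of $Z$ are independent noise. Parts (ii) and (iii) therefore apply conditionally on $Y\le d$. Removing this conditioning changes each bound by at most $\epsilon/2$. ∎
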